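# The Optimal Cost of Estimating the Mean of a Smooth Function on Any Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A function on the vertices of a graph can be observed one vertex at a time, and every vertex has a price. How much must one pay to estimate its mean, knowing only that its Dirichlet energy is bounded? We answer this question for every weighted graph and every list of prices, up to absolute constants in the cost and the accuracy. With equal prices, the optimal number of samples is a count of reweighted Laplacian eigenvalues. It is attained by an unbiased random coreset with nonnegative weights. With unequal prices, the optimal cost is the integral over $t$ of the same count, taken on the vertices that cost more than $t$. The lower bounds cover all adaptive, nonlinear and randomized algorithms. A single random coreset is optimal, up to these constants, for all price lists that rank the vertices in the same order. We also show that requiring nonnegative weights can raise the cost by a factor linear in the size of the graph. For smoothness of any order in $(1,2]$, even approximating the optimal number of samples is NP-hard.

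## 1 INTRODUCTION

Averages over a network are often wanted when measuring every node is unaffordable, as in polling, environmental monitoring and the labeling of training data. Neighboring nodes tend to carry similar values, so a well-placed sample can beat a uniform one. Some nodes are also much cheaper to measure than others.

Vahidian, Mirzasoleiman and Cloninger [1] brought these two features together. They select weighted vertices greedily so as to reduce a quadrature bound of Linderman and Steinerberger [2], and among nearly best candidates they take the cheapest. Their convergence theorem bounds the error in terms of the number of vertices selected. It does not compare the amount spent with the amount that has to be spent. This suggests a question that appears not to have been asked: *on a given graph with given prices, what is the least cost at which any method can estimate the mean of a smooth function to accuracy $\varepsilon$?*

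There are two difficulties. Lower bounds for randomized integration usually come from disjoint bump functions, and a general graph has no geometry from which to build them. Moreover, when prices range over many scales, treating each scale separately loses a factor equal to the number of scales.

In this work we overcome both difficulties and obtain a formula for the optimal cost. Smoothness is measured by the Dirichlet energy of the random walk used in [1]. Nothing is assumed about degrees, dimension, expansion or the range of the prices.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 constructs the coresets, Section 5 states the main theorem, and Section 6 gives examples. Proofs are in the Appendix.

## 2 RELATED WORK

Optimal Monte Carlo rates for Sobolev classes on cubes go back to Bakhvalov; see [3]. For Hilbert spaces with regularly decaying singular values, Krieg [4, Corollary 3] bounds the error of $K$ samples by a constant times $K^{-1/2}$ times the $K$th singular value. He notes that this is not always optimal. Recent upper bounds use nearest neighbors in metric spaces [5], or determinantal samples on manifolds and geometric graphs [6]. They depend on a dimension and assume equal costs. We know of no earlier matching bounds for arbitrary graphs, even with equal costs. Finding a smallest exact quadrature rule on a graph is NP-hard [7].

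Several of our tools are borrowed. Algorithm 1 is balanced sampling [8], carried out with the sub-isotropic rounding of Bansal and Garg [9, 10]. Using products of functions in place of bumps is the idea behind the Schur technique of Hinrichs, Krieg, Novak and Vybíral [11, 12], who apply it to deterministic rules. We combine it with a change of density in the spirit of Lewis [13], and with the standard Gaussian argument against adaptive algorithms [14]. Telescoping from cheap to expensive approximations is multilevel Monte Carlo [15]. The new ingredient that removes the dependence on the number of levels is Lemma 11, a square function estimate loosely inspired by that of Jones [16].

## 3 GENERAL FRAMEWORK

Let $G=(V,E)$ be a weighted graph on $n$ vertices, with adjacency matrix $A$ and degree matrix $D$. As in [1], let $P=I+(A-D)/d_{\max}$, and put $L=I-P$. We use only that $P$ is symmetric and stochastic. For $f:V\to\mathbb R$, write

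$$\mu_f=\frac1n\sum_v f(v),\qquad \mathcal E(f)=\frac1n f^TLf=\frac1{2n}\sum_{u,v}P_{uv}\,(f(u)-f(v))^2 .$$

The functions treated in [1] are combinations of eigenvectors of $P$ with eigenvalue at least $\lambda$. They satisfy $\mathcal E(f)\le(1-\lambda)\|f\|^2/n$. We assume only a bound on $\mathcal E(f)$. This also covers the cluster indicators and distance functions in the experiments of [1], which are generally not band-limited.

Eigenvalues are listed in increasing order. We write $L_U$ for the principal submatrix of $L$ on $U\subseteq V$, and $X=\operatorname{diag}(x)$.

**Definition 3.1.** For $1\le k\le|U|$, let

$$\Lambda_k(U)=\max\Big\{\lambda_k\big(X^{1/2}L_UX^{1/2}\big):\ x\in\mathbb R^U_{\ge0},\ \sum_v x_v=n\Big\}.$$

The *spectral count* of $U$ at accuracy $\varepsilon$ is

$$\Phi_\varepsilon(U)=\#\{k:\ k\,\Lambda_k(U)<\varepsilon^{-2}\},\qquad \Phi_\varepsilon(\emptyset)=0 .$$

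**Definition 3.2.** A *random coreset* is a random vector $w\in\mathbb R^V$, drawn without observing $f$. Its support is denoted by $S$, and its estimate is $\widehat\mu_f=\sum_{v\in S}w_vf(v)$.

### 3.1 PROBLEM DEFINITION

Each vertex has a cost $C(v)>0$, and $C(S)=\sum_{v\in S}C(v)$. An *algorithm* knows the graph and the costs. It queries distinct vertices, adaptively and at random, decides when to stop, and outputs any measurable estimate $\widehat\mu_f$.

Its *error* is the supremum of $(\mathbb E|\widehat\mu_f-\mu_f|^2)^{1/2}$ over all $f$ with $\mathcal E(f)\le1$. Its *expected cost* is likewise a supremum over these functions. Let $\mathrm{Cost}(\varepsilon)$ be the infimum of the expected cost over algorithms of error at most $\varepsilon$. When $C\equiv1$ we call it $N(\varepsilon)$.

A rescaling simplifies the notation. Put $Q=n\varepsilon^2L$, $g=f/(n\varepsilon)$ and $\omega=nw$. Then

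$$\mathcal E(f)=Q(g):=g^TQg,\qquad (\widehat\mu_f-\mu_f)/\varepsilon=\sum_v(\omega_v-1)g(v).$$

For $F:V\to\mathbb R^d$, let $Q(F)$ be the sum of $Q$ over the coordinates of $F$. This is a nonnegative combination of the squared Euclidean distances $|F(u)-F(v)|^2$. Hence

$$Q(h\circ F)\le\operatorname{Lip}(h)^2\,Q(F).\tag{1}$$

Write $\Phi=\Phi_\varepsilon$ and $B_U(x)=X^{1/2}Q_UX^{1/2}$. The eigenvalues of $B_U(x)$ are those of $Q_U^{1/2}XQ_U^{1/2}$, so they are nondecreasing in $x$. Thus, for $1\le k\le|U|$,

$$k>\Phi(U)\iff\lambda_k(B_U(x))\ge1\ \text{ for some }x\ge0\text{ with }\sum_vx_v\le k.\tag{2}$$

By (2) and eigenvalue interlacing, $\Phi$ is monotone under inclusion. Also $\Phi(V)\ge1$, because $L$ is singular. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

## 4 OPTIMIZATION ALGORITHM

We begin with equal costs. Let $r=\Phi(V)$. If $r=n$, we take every vertex. Otherwise (2) gives $x>0$ with $\sum_vx_v\le r+\frac54$ and $\lambda_{r+1}(B_V(x))\ge1$. Let $\mathcal W$ be the image under $X^{1/2}$ of the span of the lowest $r$ eigenvectors of $B_V(x)$. We sample vertices at rates given by $x$, while keeping the rule exact on $\mathcal W$.

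> **Algorithm 1: Balanced rounding of $(x,\mathcal W)$**
>
> 1. Set $\bar x_v=\min(x_v,1)$ and $y=\bar x$.
> 2. While $R=\{v:0<y_v<1\}$ has at least $2\dim\mathcal W+2$ elements:
>    - Let $\mathcal K$ consist of the vectors $\xi$ supported on $R$ with $\sum_v\xi_v=0$ and $\sum_v\xi_vh(v)/\bar x_v=0$ for all $h\in\mathcal W$.
>    - Find $Y\succeq0$ of trace one, with range in $\mathcal K$, such that $Y\preceq2\operatorname{diag}Y$. Diagonalize it as $Y=\sum_i\eta_iu_iu_i^T$ with $\eta_i>0$.
>    - Let $\alpha_i,\beta_i>0$ be maximal with $y+\alpha_iu_i$ and $y-\beta_iu_i$ in $[0,1]^V$.
>    - Draw $i$ with probability proportional to $\eta_i/(\alpha_i\beta_i)$. Move to $y+\alpha_iu_i$ with probability $\beta_i/(\alpha_i+\beta_i)$, and otherwise to $y-\beta_iu_i$.
> 3. Return $\omega_v=y_v/\bar x_v$.

**Theorem 1.** *Run Algorithm 1 on $(2x,\mathcal W)$ and set $w=\omega/n$. The weights are nonnegative and sum to one, the estimate is unbiased, $|S|\le4\Phi_\varepsilon(V)+3$, and*

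$$\mathbb E|\widehat\mu_f-\mu_f|^2\le\varepsilon^2\mathcal E(f)\quad\text{for all }f.$$

*Moreover, $O(n)$ semidefinite programs of polynomial size determine any $\Phi_\varepsilon(U)$ within a factor of $3$, and suffice to draw such a coreset with $O(\Phi_\varepsilon(V))$ vertices.*

Appendix A contains the proof.

### 4.1 OPTIMIZATION WITH SELECTION COST

Let $U_t=\{v:C(v)>t\}$. The cost of a sample is

$$C(S)=\int_0^\infty|S\cap U_t|\,dt .$$

Suppose the values outside $U_t$ were revealed for free. After subtracting their harmonic extension, we would be left with a function supported on $U_t$. Such functions are governed by $L_{U_t}$, so about $\Phi_\varepsilon(U_t)$ further samples should be needed. This suggests the quantity

$$\Gamma(\varepsilon)=\int_0^\infty\Phi_\varepsilon(U_t)\,dt .$$

To attain it, one coreset must be economical at all thresholds at once, although the cheap vertices are not actually free. We approximate each vertex by combinations of other vertices under geometrically increasing budgets. We then apply Algorithm 1 to the differences between successive approximations. These differences introduce negative weights.

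## 5 THEORETICAL ASPECTS

**Theorem 2.** *There is an absolute constant $c_0$ such that the following holds for every weighted graph, all costs and every $\varepsilon>0$.*

*(a) Some random coreset has $C(S)\le c_0\Gamma(\varepsilon)$ with probability one, and $\mathbb E|\widehat\mu_f-\mu_f|^2\le c_0\,\varepsilon^2\mathcal E(f)$ for all $f$.*

*(b) Every algorithm of expected cost at most $\Gamma(\varepsilon)/32$ has error at least $\varepsilon/64$.*

*Consequently,*

$$\tfrac1{32}\,\Gamma(65\,\varepsilon)\ \le\ \mathrm{Cost}(\varepsilon)\ \le\ c_0\,\Gamma\big(\varepsilon/\sqrt{c_0}\big).$$

The proof, in Appendix C, rests on three ideas.

The first gives the lower bound. We find vertex weights $x$ that equal the diagonal of a smoothed low-frequency projector of $B_U(x)$. The associated spectral embedding $H$ has small energy. By (1), so does its normalized square $HH^T/|H|$. A rule with $K$ points replaces the sum of these matrices by a matrix of rank at most $K$, and this forces an error.

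The second gives orthogonality between price scales. By minimax, it is enough to handle one embedding $F:V\to\mathbb R^d$ at a time. For most budgets $t$, the residual of the best approximation of cost $t$ is nearly orthogonal to every much cheaper direction. Otherwise a slightly larger budget would do substantially better. As a result, the price scales share the energy of $F$ between them.

The third is a fixed point argument. It selects, for all scales simultaneously, the directions that must be integrated exactly.

With equal costs, no change in $\varepsilon$ is needed.

**Corollary 3.** *On every weighted graph,*

$$\Phi_\varepsilon(V)/20000\ \le\ N(\varepsilon)\ \le\ 7\,\Phi_\varepsilon(V).$$

*If the graph is vertex-transitive, then $N(\varepsilon)$ is within an absolute factor of $\#\{k:k\lambda_k(L)<\varepsilon^{-2}\}$.*

With unequal costs, the design needs to know only their order.

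**Corollary 4.** *For every ordering $v_1,\dots,v_n$ of $V$, there is one random coreset that satisfies the error bound of Theorem 2(a) and*

$$\mathbb E\,|S\cap\{v_j,\dots,v_n\}|\le c_0\,\Phi_\varepsilon(\{v_j,\dots,v_n\})\quad\text{for all }j.$$

*In particular, $\mathbb E\,C(S)\le c_0\Gamma(\varepsilon)$ for every cost function with $C(v_1)\le\dots\le C(v_n)$.*

## 6 EXAMPLES

We give three examples that mark the limits of these results. The two corollaries and the two propositions below are proved in Appendix D.

### 6.1 THE PLAIN SPECTRUM DOES NOT SUFFICE

Take a star on $n$ vertices, with $n\ge4$ a square. Give $\sqrt n$ of its edges weight $n^{-1/2}$ and the others weight $1$, and let $\varepsilon^2=d_{\max}$. Testing with functions supported on the weakly attached leaves shows that $k\lambda_k(L)<\varepsilon^{-2}$ for all $k<\sqrt n$. A singular value bound of the type in [4] therefore asks for at least a constant times $\sqrt n$ samples.

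Now put $x_v=\sqrt n/2$ on those leaves and $x_v\ge1/2$ elsewhere. Deleting the center and using interlacing gives $2\Lambda_2(V)\ge\varepsilon^{-2}$. Thus $\Phi_\varepsilon(V)=1$, and seven samples suffice.

### 6.2 UNEQUAL COSTS REQUIRE NEGATIVE WEIGHTS

The coresets of [1] have nonnegative weights. For random coresets with equal costs, Theorem 1 and Corollary 3 show that this restriction loses only a constant factor. With two prices it can lose much more.

**Proposition 5.** *Let $\alpha\ge1$ and $m\ge2$. There are a graph on $2m$ vertices, a cost function with two values and an $\varepsilon>0$ with the following properties. Some random coreset has error at most $\varepsilon$ and cost at most $4\alpha^2+2$. Every nonnegative random coreset of error at most $\alpha\varepsilon$ has expected cost at least $m/(16(\alpha+1)^2)$.*

### 6.3 HIGHER SMOOTHNESS IS INTRACTABLE

Define $N_s(\varepsilon)$ like $N(\varepsilon)$, with $L^s$ in place of $L$. For $0<s\le1$, the binomial series shows that $I-L^s$ is a convex combination of powers of $P$. It is therefore symmetric and stochastic, and all our results apply. The situation changes immediately beyond $s=1$.

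**Proposition 6.** *Fix $1<s\le2$ and $\alpha\ge1$. Given an unweighted graph, $K$ and $\varepsilon$, it is NP-hard to distinguish $N_s(\varepsilon)\le K$ from $N_s(\alpha\varepsilon)>\alpha K$.*

## 7 DISCUSSION AND CONCLUSIONS

For functions of bounded Dirichlet energy, we have determined the cost of estimating the mean on every graph, up to absolute constants. Adaptivity and nonlinear estimation gain at most constant factors over a random coreset, and the answer can be approximated by semidefinite programming.

We have not optimized the constants. For unequal costs, the coreset is obtained from a fixed point theorem and from best sparse approximations, so we prove only that it exists. Whether it can be drawn in polynomial time remains open.

## A Proof of Theorem 1

The first lemma is an instance of the rounding in [9, 10]. We include its short proof.

**Lemma 7.** *For any $x>0$ and any subspace $\mathcal W\subseteq\mathbb R^V$, Algorithm 1 stops within $n$ steps. Its output satisfies $\omega\ge0$, $\mathbb E\,\omega_v=1$, $|\operatorname{supp}\omega|\le\sum_vx_v+2\dim\mathcal W+1$, and*

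$$\mathbb E\Big(\sum_v(\omega_v-1)g(v)\Big)^2\le2\min_{h\in\mathcal W}\sum_v\frac{(g(v)-h(v))^2}{x_v}\quad\text{for all }g.$$

*Proof.* Suppose that at some step no $Y$ exists. By the minimax theorem, there is a matrix $Z\succeq0$ indexed by $R$ such that $Z-2\operatorname{diag}Z$ is positive definite on $\mathcal K$. After a small perturbation, $Z\succ0$. The matrix $(\operatorname{diag}Z)^{-1/2}Z(\operatorname{diag}Z)^{-1/2}$ is then positive definite with trace $|R|$. It has at least $\dim\mathcal K\ge|R|/2$ eigenvalues larger than $2$, which is impossible.

Each step makes another coordinate of $y$ integral. It preserves $\sum_vy_v$, which gives the bound on the support. It also preserves $\sum_vy_vh(v)/\bar x_v$, so the output is exact on $\mathcal W$.

Each step has conditional mean zero and conditional covariance proportional to $Y$. Summing over the steps gives $\operatorname{Cov}(y)\preceq2\operatorname{diag}\operatorname{Cov}(y)$. Since $\operatorname{Var}y_v\le\bar x_v(1-\bar x_v)$, we obtain $\operatorname{Cov}(\omega)\preceq2X^{-1}$. Apply this to $g-h$. ∎

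**Lemma 8.** *Let $r=\Phi(U)$. There are $x>0$ on $U$ with $\sum_vx_v\le r+\frac54$, and an $r$-dimensional space $\mathcal W\subseteq\mathbb R^U$, with the following properties. If $g:V\to\mathbb R$ and $H:V\to\mathbb R^d$ vanish outside $U$, then*

$$\min_{h\in\mathcal W}\sum_{v\in U}\frac{(g(v)-h(v))^2}{x_v}\le Q(g),$$

$$\operatorname{tr}M\le r\|M\|+Q(H),\qquad\text{where }M=\sum_{v\in U}\frac{H(v)H(v)^T}{x_v}.$$

*Proof.* If $r<|U|$, take $x$ from (2) with $k=r+1$ and increase it slightly to make it positive. If $r=|U|$, take $x\equiv1$. Let $\Pi$ project onto the lowest $r$ eigenvectors of $B=B_U(x)$. Then $I-\Pi\preceq B$, which gives the first claim with $\mathcal W=X^{1/2}\operatorname{range}\Pi$.

Let $Y$ have rows $H(v)^T/\sqrt{x_v}$, so that $M=Y^TY$. Then

$$\operatorname{tr}M=\|\Pi Y\|_F^2+\|(I-\Pi)Y\|_F^2\le r\|M\|+\operatorname{tr}(Y^TBY),$$

and the last term equals $Q(H)$. ∎

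*Proof of Theorem 1.* Apply Lemma 8 with $U=V$, and then Lemma 7 with $2x$. This gives the error bound and $|S|\le\lfloor4r+\frac72\rfloor=4r+3$. Constants have zero energy, so the weights sum to one.

For the computational claim, let $s_{2k}(x)$ be the sum of the lowest $2k$ eigenvalues of $L_U^{1/2}XL_U^{1/2}$. It is concave in $x$, and maximizing it over $x\ge0$ with $\sum_vx_v=n$ is a semidefinite program. A maximizer $x^*$ satisfies

$$(k+1)\Lambda_k(U)\le s_{2k}(x^*)\le2k\,\lambda_{2k}\big(L_U^{1/2}X^*L_U^{1/2}\big).\tag{3}$$

Let $k$ be least such that $2k>|U|$ or $s_{2k}(x^*)\ge\varepsilon^{-2}$. By (3),

$$\Phi(U)\le2k-1\le2\Phi(U)+1 .$$

Whether $\Phi(U)=0$ is decided by the semidefinite program defining $\Lambda_1(U)$. Together these determine $\Phi(U)$ within a factor of $3$.

For $U=V$, take all vertices if $2k>n$. Otherwise $(2k/n)x^*$ satisfies the right side of (2) at index $2k$, so the construction works with $2k-1$ in place of $r$. Each step of Algorithm 1 requires one further semidefinite program. ∎

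## B Auxiliary Lemmas

**Lemma 9.** *For every nonempty $U\subseteq V$ there is a vector-valued function $F$ on $V$ with $Q(F)\le1$ and the following property. If $\omega\in\mathbb R^V$ has $K\le\Phi(U)/2$ nonzero entries in $U$, then*

$$\Big|\sum_v(\omega_v-1)F(v)\Big|^2\ge\frac{\Phi(U)}{16(K+1)}.$$

*Proof.* Define

$$\chi(\beta)=\min\{1,(2-\beta)_+\},\qquad\varphi(\beta)=\int_0^\beta\frac{1-\chi(s)}{s}\,ds .$$

The function $\varphi$ is nonnegative and $C^1$. Hence

$$\sum_{v\in U}(x_v-\log x_v)+\operatorname{tr}\varphi(B_U(x))$$

attains its minimum at some $x>0$. Put $B=B_U(x)$, and let $\delta_v$ be the standard basis vectors. We have $x_v\,\partial B/\partial x_v=\frac12(\delta_v\delta_v^TB+B\delta_v\delta_v^T)$. Stationarity therefore reads $x_v-1+(B\varphi'(B))_{vv}=0$, that is,

$$x_v=\chi(B)_{vv}.$$

Let $m=\sum_vx_v=\operatorname{tr}\chi(B)$. At most $\lfloor m\rfloor$ eigenvalues of $B$ are at most $1$, so (2) gives $\Phi(U)\le m$.

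Set $H(v)=\sqrt{x_v}\,\chi(B)^{1/2}\delta_v$ on $U$, and $H=0$ elsewhere. Then $|H(v)|=x_v$ on $U$, and

$$\sum_{v\in U}\frac{H(v)H(v)^T}{|H(v)|}=\chi(B)\preceq I,\qquad Q(H)=\operatorname{tr}\big(B\chi(B)\big)\le2m .$$

Consider the map $h(y)=(yy^T/|y|,\ |y|)$, with $h(0)=0$ and the Frobenius norm on matrices. If $y,y'$ have lengths $a,b$ and their angle has cosine $c$, then

$$|h(y)-h(y')|^2=2(a-b)^2+2ab(1-c^2)\le2(a-b)^2+4ab(1-c)=2|y-y'|^2 .$$

By (1), the function $F=(h\circ H)/(2\sqrt m)$ has $Q(F)\le1$.

Let $R=\chi(B)-\sum_{v\in U}\omega_vH(v)H(v)^T/|H(v)|$. The squared error equals $(\|R\|_F^2+(\operatorname{tr}R)^2)/(4m)$. Let $\Pi$ project onto the span of the vectors $H(v)$ with $\omega_v\ne0$. Its rank is at most $K$, so

$$m-K\le\operatorname{tr}\big((I-\Pi)\chi(B)\big)=\operatorname{tr}R-\operatorname{tr}(\Pi R)\le\sqrt{K+1}\,\big((\operatorname{tr}R)^2+\|R\|_F^2\big)^{1/2}.$$

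Since $K\le m/2$, the squared error is at least $m/(16(K+1))$. ∎

**Lemma 10.** *Let $Q(F)\le1$ and $b>0$. Suppose that $|\sum_v(\omega_v-1)F(v)|\ge\tau$ whenever $C(\operatorname{supp}\omega)\le b$. Then every algorithm of expected cost at most $b/8$ has squared error at least $\varepsilon^2\tau^2/128$.*

*Proof.* Let $g(v)=\langle\gamma,F(v)\rangle/\sqrt8$, where $\gamma$ is a standard Gaussian vector. Modify the algorithm so that it stops, with output $0$, just before its cost would exceed $b$.

Condition on its internal randomness and on the answers it receives. By induction on the queries, the component of $\gamma$ orthogonal to the queried vectors $F(v)$ is still standard Gaussian. The vector $\sum_vF(v)$ is at distance at least $\tau$ from their span. Hence $\sum_vg(v)$ is conditionally Gaussian with variance at least $\tau^2/8$. Any output misses it by at least $\tau/\sqrt{32}$ with probability at least $\frac12$.

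By Markov's inequality, $Q(g)>1$ has probability at most $\frac18$. The same bound holds for the event that $Q(g)\le1$ and the modification takes effect. So with probability at least $\frac14$, the input is admissible and the original algorithm misses by at least $\tau/\sqrt{32}$. Averaging and undoing the rescaling proves the claim. ∎

For the next lemma, fix $F:V\to\mathbb R^d$ and a $1$-Lipschitz function $\sigma:\mathbb R^d\to[0,\infty)$. For $t\ge0$, define

$$e_t(y)=\min_{C(S)\le t}\operatorname{dist}\big(y,\operatorname{span}F(S)\big).$$

These functions are $1$-Lipschitz and nonincreasing in $t$, and only finitely many of them are distinct. Put $t_k=16^k$ and $\theta=1/256$. For $k\in\mathbb Z$, define functions on $\mathbb R^d$ by

$$p_k=\frac1{t_k}\int_{t_k}^{2t_k}\min(e_t,\sigma)^2\,dt,\qquad q_k=\sum_{l\ge0}\theta^lp_{k+1-l},\qquad\psi_k=\big(\sqrt{p_k}-2\sqrt{q_k}\big)_+ .$$

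**Lemma 11.** *For every integer $J\ge1$:*

*(i) $\psi_k\le\sigma$ and $\sum_k\psi_k^2\le\frac43\sigma^2$. If $\psi_k(y)>0$, then $e_{t_{k+2}}(y)<\sigma(y)$.*

*(ii) $\displaystyle\sum_{k\le J}\sqrt{t_kp_k}\le3\sum_{k<J}\sqrt{t_k}\,\psi_k+3\sqrt{t_Jp_J}$.*

*(iii) $\displaystyle\sum_{k=0}^{J-1}|\psi_k(y)-\psi_k(y')|^2\lesssim|y-y'|^2$ for all $y,y'$.*

*Proof.* (i) The sequence $p_k$ is nonincreasing and bounded by $\sigma^2$. Call $k$ *active* at $y$ if $\psi_k(y)>0$. For active $k$,

$$\theta^lp_{k+1-l}<p_k/4\qquad\text{for all }l\ge0.\tag{4}$$

Taking $l=0$ shows that $p_k$ falls by a factor of at least $4$ from one active index to the next. This bounds $\sum_k\psi_k^2$. It also shows that $p_{k+1}<\sigma^2$, so $e_t<\sigma$ for some $t\le2t_{k+1}\le t_{k+2}$.

(ii) Denote the left side by $\Sigma$, which is finite. Then

$$\sum_{k<J}\sqrt{t_kq_k}\le\sum_{l\ge0}16^{-l}\,4^{l-1}\,\Sigma=\Sigma/3 .$$

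Now multiply $\sqrt{p_k}\le\psi_k+2\sqrt{q_k}$ by $\sqrt{t_k}$ and sum over $k<J$.

(iii) Each $\psi_k$ is Lipschitz. By Rademacher's theorem, it suffices to bound the operator norm of the matrix with rows $\nabla\psi_k(y)$, $0\le k<J$, at points $y$ where all the functions $e_t$, $\min(e_t,\sigma)$ and $\psi_k$ are differentiable. Rows with $k$ inactive vanish, since $\psi_k$ then has a minimum at $y$.

*Residuals at different budgets.* Let $a_t$ be a point attaining $e_t(y)$, chosen piecewise constant in $t$, and put $\rho_t=y-a_t$. The function $e_t^2$ lies below $|\cdot-a_t|^2$ and touches it at $y$. Hence $\nabla e_t^2(y)=2\rho_t$.

For $s\le t$, the line through $a_t$ in the direction $a_t-a_s=\rho_s-\rho_t$ lies in a span of cost at most $s+t$. Its distance from $y$ is therefore at least $e_{s+t}$. This gives

$$\langle\rho_t,\rho_s-\rho_t\rangle^2\le|\rho_s-\rho_t|^2\,(e_t^2-e_{s+t}^2).$$

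Since $|\rho_s-\rho_t|\le2e_s$, we obtain

$$|\langle\rho_s,\rho_t\rangle|\le e_t^2+2e_s\sqrt{e_t^2-e_{s+t}^2}.\tag{5}$$

*Averaging over budgets.* Let $u_j=\frac12\nabla p_j(y)$. As $\sqrt{p_j}$ is $1$-Lipschitz, $|u_j|\le\sqrt{p_j}$. Call $j$ *free* if $e_{t_j}(y)<\sigma(y)$. For free $j$, the vector $u_j$ is the average of $\rho_t$ over $[t_j,2t_j]$. Moreover,

$$\int_{t_j}^{2t_j}(e_t^2-e_{s+t}^2)\,dt\le s\,e_{t_j}^2\le s\,p_{j-1}.$$

For free $i<j$, average (5) over $s\in[t_i,2t_i]$ and $t\in[t_j,2t_j]$. By Cauchy–Schwarz,

$$|\langle u_i,u_j\rangle|\le p_j+3\cdot4^{\,i-j}\sqrt{p_i\,p_{j-1}}.\tag{6}$$

*The gradients.* For active $k$, put $z_{kl}=u_{k+1-l}/\sqrt{p_k}$. Because $q_k\ge\theta p_k$,

$$\nabla\psi_k=\frac{u_k}{\sqrt{p_k}}-\frac2{\sqrt{q_k}}\sum_{l\ge0}\theta^lu_{k+1-l}=\sum_{l\ge0}\gamma_{kl}z_{kl},\qquad|\gamma_{kl}|\lesssim\theta^l.$$

Fix $l$. By (4), $|z_{kl}|^2\le\theta^{-l}$. Apply (i) to the least active index. It shows that $k+1-l$ is free for all but at most $l+1$ active indices $k$. For any two of the remaining active indices $k<k'$, inequalities (4) and (6) give

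$$|\langle z_{kl},z_{k'l}\rangle|\le\theta^{-l}\Big(\sqrt{p_{k'}/p_k}+48\cdot4^{\,k-k'}\Big).$$

Since $p_k$ decays geometrically along the active indices, the Gram matrix of these vectors has absolute row sums $O(\theta^{-l})$. After restoring the exceptional rows, the matrix with rows $z_{kl}$ has squared operator norm $O((l+1)\theta^{-l})$. The matrix of gradients thus has norm

$$\lesssim\sum_{l\ge0}\theta^{l/2}\sqrt{l+1}\lesssim1 .\qquad∎$$

## C Proof of Theorem 2

Write $\Gamma=\Gamma(\varepsilon)$.

### Lower bound

Split $[0,\max_vC(v))$ into intervals on which $U_t$ is constant. Suppose the $j$th interval has length $\ell_j$ and set $U^j$, and let $r_j=\Phi(U^j)$. Then $\Gamma=\sum_j\ell_jr_j$. Take $F_j$ from Lemma 9 for $U^j$, and form the orthogonal sum

$$F=\bigoplus_j\sqrt{\ell_jr_j/\Gamma}\;F_j .$$

It satisfies $Q(F)\le1$.

Suppose $\omega$ has support $S$ with $C(S)\le\Gamma/4$, and put $K_j=|S\cap U^j|$. Since $\sum_j\ell_jK_j=C(S)$, the indices with $K_j>r_j/2$ contribute at most $\Gamma/2$ to $\sum_j\ell_jr_j$. Every other index with $r_j\ge1$ has $K_j+1\le r_j$, so its squared error in Lemma 9 is at least $1/16$. Therefore

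$$\Big|\sum_v(\omega_v-1)F(v)\Big|^2\ge\frac1{32}.$$

Lemma 10 with $b=\Gamma/4$ gives squared error at least $\varepsilon^2/4096$. This proves (b).

### Upper bound

Statement (a) is unchanged when the costs are rescaled, so assume that $C(v)>2$ for all $v$. We first treat a single embedding.

**Claim.** *If $F:V\to\mathbb R^d$ has $Q(F)\le\Gamma$, then some $\omega\in\mathbb R^V$ satisfies $C(\operatorname{supp}\omega)\lesssim\Gamma$ and $|\sum_v(\omega_v-1)F(v)|^2\lesssim\Gamma$.*

**Step 1: scales.** We use the notation of Lemma 11. Let $r_k=\Phi(U_{t_k})$, so that $r_0\ge1$, and let $J\ge1$ be least with $r_J=0$. By monotonicity, $\Phi(U_t)\ge r_k$ on $[t_{k-1},t_k]$. Since $r_k\ge1$ for $k<J$, it follows that

$$\sum_{k=0}^Jt_k(r_k+2)\lesssim\Gamma.\tag{7}$$

For $0\le k<J$, let $x^k$ be the weights of Lemma 8 for $U_{t_k}$.

The function $e_{t_J}\circ F$ vanishes outside $U_{t_J}$, and by (1) its energy is at most $\Gamma$. Lemma 8 with $r=0$ and Cauchy–Schwarz give

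$$\sum_ve_{t_J}(F(v))\le2\sqrt\Gamma.\tag{8}$$

Whatever $\sigma$ is, the assumption $C>2$ gives $p_k(y)=\min(|y|,\sigma(y))^2$ for $k\le0$. Hence $\psi_k=0$ for $k<0$.

**Step 2: test functions.** Let $T=(T_0,\dots,T_{J-1})$ be symmetric $d\times d$ matrices with $0\preceq T_k\preceq I$. Apply Lemma 11 with

$$\sigma(y)=\min_{0\le k<J}\max\big\{|T_ky|,\ e_{t_{k+2}}(y)\big\}.$$

If $\psi_k(y)>0$, then part (i) and the definition of $\sigma$ force $|T_ky|\ge\sigma(y)\ge\psi_k(y)$. We may thus define

$$h_k(y)=\psi_k(y)\,\frac{T_ky}{|T_ky|},$$

with $h_k=0$ where $\psi_k=0$. The inequality $\big|a/|a|-b/|b|\big|\le2|a-b|/|a|$ yields

$$|h_k(y)-h_k(y')|\le|\psi_k(y)-\psi_k(y')|+2\,\frac{\psi_k(y)}{\sigma(y)}\,|y-y'|,$$

where $0/0=0$. By parts (i) and (iii), the map $(h_0,\dots,h_{J-1})$ is $O(1)$-Lipschitz. Put $H_k=h_k\circ F$. Then (1) gives

$$\sum_{k=0}^{J-1}Q(H_k)\lesssim\Gamma.\tag{9}$$

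If $C(v)\le t_k$, then $p_k(F(v))=0$. So $H_k$ vanishes outside $U_{t_k}$.

**Step 3: the fixed point.** Define

$$M_k(T)=\sum_{v\in U_{t_k}}\frac{H_k(v)H_k(v)^T}{x^k_v}.$$

This is continuous in $T$, because $\psi_k(y)$ is continuous in $T$ and bounded by $|T_ky|$. Map each $T_k$ to the point of $\{0\preceq T'\preceq I\}$ nearest to $T_k-M_k(T)+t_kI$ in Frobenius norm. By Brouwer's theorem this map has a fixed point $T$, which we use from now on.

At the fixed point, $T_k$ minimizes $\operatorname{tr}((M_k-t_kI)T')$ over $0\preceq T'\preceq I$. Thus $T_k$ annihilates the eigenvectors of $M_k$ with eigenvalue above $t_k$, and fixes those with eigenvalue below $t_k$. But the range of $M_k$ lies in that of $T_k$, so $T_ku=0$ implies $M_ku=0$. Hence $\|M_k\|\le t_k$.

Let $W_k=\ker(M_k-t_kI)$. The matrix $T_k$ is the identity on $W_k^\perp$, so

$$\operatorname{dist}(y,W_k)\le|T_ky|.\tag{10}$$

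Lemma 8, (7) and (9) now give

$$\sum_kt_k\dim W_k\le\sum_k\operatorname{tr}M_k\le\sum_k\big(r_kt_k+Q(H_k)\big)\lesssim\Gamma .$$

Put $Z_k=W_k+\dots+W_{J-1}$. Since the $t_k$ grow geometrically,

$$\sum_{k=0}^{J-1}t_k\dim Z_k\lesssim\Gamma.\tag{11}$$

We have $|H_k(v)|=\psi_k(F(v))$. Two applications of Cauchy–Schwarz give

$$\sum_{k=0}^{J-1}\sqrt{t_k}\sum_v\psi_k(F(v))\le\sum_{k=0}^{J-1}\sqrt{t_k(r_k+2)\operatorname{tr}M_k}\lesssim\Gamma .$$

Also $\sum_v\sqrt{t_Jp_J(F(v))}\lesssim\Gamma$, by (7) and (8). Lemma 11(ii) therefore yields

$$\sum_v\sum_{k=0}^{J-1}\sqrt{t_k\,p_k(F(v))}\lesssim\Gamma.\tag{12}$$

**Step 4: telescoping.** Fix $v$, and evaluate all functions at $y=F(v)$. Let $k_0$ be the least $k\ge0$ with $e_{t_{k+2}}\le\sigma$. An index $k'$ attaining the minimum in the definition of $\sigma$ has this property. So $k_0\le k'<J$, and (10) gives

$$\operatorname{dist}(y,Z_{k_0})\le\min(|y|,\sigma)\le\sqrt{p_{k_0}}.\tag{13}$$

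For $k_0=0$, the last inequality is the identity from Step 1. For $k_0\ge1$, minimality gives $e_{t_{k_0+1}}>\sigma$, so $p_{k_0}=\sigma^2$.

For $k_0\le k<J$, let $b_k(v)$ be a point attaining $e_{t_{k+2}}(y)$. Then

$$|y-b_k(v)|=\min(e_{t_{k+2}},\sigma)\le\sqrt{p_{k+1}} .$$

Set $b_k(v)=0$ for $k<k_0$, and let $D_k(v)=b_k(v)-b_{k-1}(v)$. The triangle inequality, together with (13) when $k=k_0$, gives

$$\operatorname{dist}(D_k(v),Z_k)\le2\sqrt{p_k(F(v))}\qquad(0\le k<J).$$

Each $D_k(v)$ is a linear combination of values of $F$ on a set of cost at most $2t_{k+2}$. Furthermore, $\sum_kD_k(v)=b_{J-1}(v)$. By (8), the vector $\sum_{k,v}D_k(v)$ is within $2\sqrt\Gamma$ of $\sum_vF(v)$.

**Step 5: sampling.** Independently for each $0\le k<J$, run Algorithm 1 with

$$x_v=\sqrt{p_k(F(v))/t_k}+\frac1n,\qquad\mathcal W=\{\langle z,D_k(\cdot)\rangle:z\in Z_k\}.$$

Call the output $\xi^k$. Apply Lemma 7 to each coordinate of $D_k$ in an orthonormal basis adapted to $Z_k$. This gives

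$$\mathbb E\Big|\sum_v(\xi^k_v-1)D_k(v)\Big|^2\le2\sum_v\frac{\operatorname{dist}(D_k(v),Z_k)^2}{x_v}\le8\sum_v\sqrt{t_k\,p_k(F(v))}.$$

These errors are independent and centered. By (12) and Step 4, the vector $\sum_{k,v}\xi^k_vD_k(v)$ has mean squared distance $O(\Gamma)$ from $\sum_vF(v)$.

This vector can be written as $\sum_u\omega_uF(u)$, where the support of $\omega$ always costs at most

$$\sum_{k=0}^{J-1}2t_{k+2}\Big(\sum_v\sqrt{p_k(F(v))/t_k}+2\dim Z_k+2\Big)\lesssim\Gamma ,$$

by (7), (11) and (12). Some outcome therefore satisfies the Claim.

**Step 6: minimax.** Rescaling $F$ in the Claim gives an absolute constant $c_0$ with the following property. Let $\Omega=\{\omega:C(\operatorname{supp}\omega)\le c_0\Gamma\}$, which is a closed set. Then every $F$ satisfies

$$\inf_{\omega\in\Omega}\Big|\sum_v(\omega_v-1)F(v)\Big|^2\le c_0\,Q(F).\tag{14}$$

When $Q(F)=0$, this follows by letting the scale factor tend to infinity.

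Let $\mathcal C$ be the set of symmetric matrices that dominate $\mathbb E(\omega-\mathbf 1)(\omega-\mathbf 1)^T$, in the semidefinite order, for some probability measure on $\Omega$. It is convex. It is also closed, because measures with bounded second moments are tight, and expectations of nonnegative continuous functions are lower semicontinuous under weak convergence.

Suppose $c_0Q\notin\mathcal C$. Strict separation gives a symmetric matrix $\Sigma$ with

$$\inf_{M\in\mathcal C}\operatorname{tr}(\Sigma M)>c_0\operatorname{tr}(\Sigma Q).$$

Since $\mathcal C$ is closed under adding positive semidefinite matrices, $\Sigma\succeq0$. So $\Sigma$ is the Gram matrix of some $F$, and $\operatorname{tr}(\Sigma Q)=Q(F)$. This contradicts (14). Hence $c_0Q\in\mathcal C$, which is statement (a). ∎

## D Proofs of the Corollaries and Propositions

*Proof of Corollary 3.* The upper bound follows from Theorem 1.

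For the lower bound, consider an algorithm with error at most $\varepsilon$ and expected cost $N$. All constant functions are admissible, so it makes a query with probability one, and $N\ge1$. If $8N>\Phi(V)/2$, we are done. Otherwise Lemmas 9 and 10, with $b=8N$, give $\Phi(V)\le2048(8N+1)\le18432N$.

On a vertex-transitive graph, concavity and symmetry show that $x\equiv1$ maximizes $s_{2k}$. Take $k=\Phi(V)+1$ in (3) to obtain

$$\Phi(V)\le\#\{j:j\lambda_j(L)<\varepsilon^{-2}\}\le2\Phi(V)+1 .$$

If $2k>n$, the second inequality is trivial. ∎

*Proof of Corollary 4.* Let $U^j=\{v_j,\dots,v_n\}$. Consider the set of vectors that dominate $(\mathbb E|S\cap U^j|)_j$ coordinatewise, for some random coreset with the required error bound. This set is convex. It is closed by the argument of Step 6, since $|S\cap U^j|$ is lower semicontinuous in $w$.

If it did not contain $(c_0\Phi(U^j))_j$, some vector $\ell\ge0$ would strictly separate that point from it. The set lies in the nonnegative orthant, so we may increase $\ell$ slightly and assume $\ell>0$. For the costs $C(v_i)=\ell_1+\dots+\ell_i$, we have

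$$C(S)=\sum_j\ell_j|S\cap U^j|,\qquad\Gamma=\sum_j\ell_j\Phi(U^j).$$

The separation then contradicts Theorem 2(a). The same two identities give the last assertion. ∎

*Proof of Proposition 5.* Take a complete graph on $m$ vertices, each of cost $1/m$. Attach to each of them a leaf of cost $1$. Write $g_i$ for the value of $f$ at the $i$th clique vertex and $g_i+h_i$ for the value at its leaf. With bars denoting averages over $i$, we have $\mu_f=\bar g+\bar h/2$.

Let $\varepsilon=m^{-1/2}$ and $\eta=4\alpha\varepsilon$. Give the clique edges weight $m^{-2}$ and the leaf edges weight $1/(m\eta^2)$. Up to a factor that rescales all errors equally, the energy is

$$\operatorname{Var}(g)+\eta^{-2}\,\overline{h^2}.$$

Query the whole clique and $\lceil4\alpha^2\rceil$ independent uniform leaves, and estimate $\bar h$ by its sample mean. The cost is at most $4\alpha^2+2$, and the squared error is at most $\eta^2/(16\alpha^2)=\varepsilon^2$.

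Now take a nonnegative random coreset of error at most $\alpha\varepsilon$. Let $a$ and $b$ be its weight vectors on the clique and on the leaves. The function with $g=0$ and $h=\eta$ shows that $\mathbb E\sum_ib_i\ge\frac14$. Averaging over functions with $h=0$ and independent signs $g_i$ shows that $\mathbb E|a+b-\mathbf 1/m|^2\le\alpha^2/m$. Since $a,b\ge0$, it follows that $\mathbb E|b|^2\le(\alpha+1)^2/m$. By Cauchy–Schwarz,

$$\tfrac1{16}\le\mathbb E|\operatorname{supp}b|\cdot\mathbb E|b|^2 ,$$

which gives the stated cost. ∎

*Proof of Proposition 6.* We use the following result [17, 18]. For every constant $\beta>1$, given a set system and an integer $K$, it is NP-hard to distinguish the case where $K$ of the sets partition the universe from the case where no cover has at most $\beta K$ sets.

We may assume that the sets are nonempty and cover the universe. Take $\beta=8\alpha$ and add all two-element sets. The incidence graph is now connected, and in the second case no cover has at most $4\alpha K$ sets.

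Suppose there are $q$ elements and $t$ sets, and let $R=q+t$. Create $M$ copies of each element. For each set $h$, create a hub adjacent to all copies of its elements. We measure smoothness by $f^T\Delta^sf$ with $\Delta=D-A$, which rescales all errors by a known factor.

We have $\|\Delta\|\le2RM$. The graph is a union of $M$ edge-disjoint connected graphs, each on $R$ vertices and each containing all the hubs. So a function vanishing at a fixed hub satisfies $\|f\|^2\le R^2f^T\Delta f$. Thus $\lambda_2(\Delta)\ge R^{-2}$.

In the first case, put $w_h=|h|/q$ on the $K$ hubs of the partition. Then

$$w-\frac{\mathbf 1}n=\frac{\Delta\mathbf 1_{\rm partition}}{qM}+z,\qquad z=\frac{\mathbf 1_{\rm copies}}{qM}-\frac{\mathbf 1}n .$$

Here $z\perp\mathbf 1$ and $|z|^2\le t/M^2$. The worst-case squared error is the quadratic form of $\Delta^{-s}$ at $w-\mathbf 1/n$, with the inverse taken on $\mathbf 1^\perp$. Since $s\le2$, it is at most

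$$\frac{2K(2RM)^{2-s}}{M^2}+\frac{2R^{2s}t}{M^2}\le R^{O(1)}M^{-s}.$$

In the second case, run any algorithm of expected cost at most $2\alpha K$ on $f=0$. With probability at least $\frac12$ it makes at most $4\alpha K$ queries. On that event, there is an element $i$ such that it queries no copy of $i$ and no hub containing $i$. Some fixed $i$ is missed in this way with probability at least $1/(2q)$.

Let $\phi$ equal $1$ on the copies of $i$, equal $1/|h|$ on the hubs $h\ni i$, and vanish elsewhere. Then $\Delta\phi=0$ on all hubs and $|\Delta\phi|\le t$ on all copies. Hence

$$\phi^T\Delta^s\phi\le\|\phi\|^2+\|\Delta\phi\|^2\le R^{O(1)}M,\qquad\mu_\phi\ge1/R.$$

When the algorithm misses $i$, it gives the same output on $0$ and on the multiple of $\phi$ with unit energy. Its squared error is therefore at least $R^{-O(1)}M^{-1}$.

The ratio of the two bounds is $R^{-O(1)}M^{s-1}$. Since $s>1$, a polynomially large $M$ makes it exceed $4\alpha^2$. For a suitable $\varepsilon$, the first case then gives $N_s(\varepsilon)\le K$, and the second gives $N_s(\alpha\varepsilon)\ge2\alpha K$. ∎
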